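# Descent and monotonicity thresholds for the multi-step modified Levenberg–Marquardt method for systems of nonlinear equations

Claude

*Autonomous unpublished manuscript*

## Abstract

The $m$-step modified Levenberg–Marquardt method solves $m$ linear systems with one Jacobian and one parameter $\lambda>0$, and adds the solutions. The sum need not be a descent direction, and special line searches have been designed for this reason. We ask when descent is actually lost. Let the Jacobian be $L$-Lipschitz, and consider a nonstationary point where the residual norm is $\varphi$ and all singular values are at least $\sigma\ge0$.

For $\sigma=0$, the full step reduces the residual of every such system if and only if $\lambda\ge mL\varphi/2$. For $\sigma>0$, it does so if and only if it reduces the residual of Kantorovich's scalar quadratic. Consequently, the method with $\lambda=\mu\|F\|$ and no line search drives the gradient to zero on all systems with a bounded $L$-Lipschitz Jacobian if and only if $\mu\ge mL/2$.

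The direction descends for all $m$ and all systems if and only if $\sigma^2\ge2L\varphi$, whatever $\lambda$ is. Below this boundary, we find the number of steps after which descent can be lost, up to absolute constants in general and asymptotically exactly near the boundary. The descent threshold is found exactly for two steps, and within a factor 2.04 for three steps and $\sigma=0$.

**Keywords:** Nonlinear equations, Levenberg–Marquardt method, Descent direction, Kantorovich majorant, Global convergence.

## 1. Introduction

This paper concerns the system

$$F(x)=0,\tag{1}$$

where $F:\mathbf R^n\to\mathbf R^n$ has a Lipschitz continuous Jacobian $J(x)$. Multi-step variants of the Levenberg–Marquardt (LM) method save Jacobian evaluations by using one matrix several times. Given a point $x$, the matrix $J=J(x)$ and a parameter $\lambda>0$, they compute

$$y_0=x,\qquad (J^TJ+\lambda I)d_j=-J^TF(y_{j-1}),\qquad y_j=y_{j-1}+d_j,\tag{2}$$

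and take the trial step

$$s_m=d_1+\dots+d_m.\tag{3}$$

The case $m=1$ is the classical method. Fan [3] introduced $m=2$ and Yang [11] introduced $m=3$, obtaining the local orders three and four under a local error bound. An adaptive number of steps is used in [4].

The gradient of the merit function $\frac12\|F\|^2$ at $x$ is $g=J^TF(x)$. If $g\ne0$ then $g^Ts_1<0$, but the sign of $g^Ts_m$ is not evident for $m\ge2$. Zhou [14] therefore used a nonmonotone curvilinear search for $m=2$. Yin, Jian and Ma [12] enforced descent in an inexact variant by controlling the inexactness.

For $m=3$, Amini and Rostami [1] replace $s_3$ by $d_1$ when the full step is unsuccessful and $g^Ts_3$ is not sufficiently negative. Their line search accepts only points with

$$\|F(x_{k+1})\|^2\le(1+\epsilon_k)\|F(x_k)\|^2,\qquad \sum_k\epsilon_k<\infty.\tag{4}$$

With $F_k=F(x_k)$, their parameter is

$$\lambda_k=\mu\|F_k\|\ \text{ if }\|F_k\|<1,\qquad \lambda_k=\mu\|F_k\|^{1/\|F_k\|}\ \text{ otherwise}.\tag{5}$$

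These papers guard against a loss of descent. We ask when the loss can occur. How large must $\lambda$ be, or how small must $m$ be, for $s_m$ to descend, and for the full step to reduce the residual?

The closest results that we know are sufficient conditions. For $m=1$, the LM model majorizes the merit function when $\lambda\ge L\|F(x)\|$, where $L$ is the Lipschitz constant of the Jacobian. This is the basis of Nesterov's method of three squares, analyzed in [13]; see also [7, 8]. A regularization that grows with $m$ is used for reused Hessians in [2], and the reuse of Gram matrices is studied in [6]. Both of those methods compute a new gradient at every step, whereas (2) computes only new residuals. For $\lambda=0$, (2) is the chord method, which is covered by Kantorovich's theory [9].

Our answers depend on $L$, on $\varphi=\|F(x)\|$, and on a lower bound $\sigma\ge0$ for the singular values of $J$. The choice $\sigma=0$ imposes no restriction on $J$. We assume $g\ne0$. For $\sigma>0$, define Kantorovich's polynomial and its iterates under (2):

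$$p(t)=\varphi-\sigma t+\frac L2t^2,\qquad t_0=0,\qquad t_j=t_{j-1}+\frac{\sigma\,p(t_{j-1})}{\sigma^2+\lambda}.\tag{6}$$

We prove the following.

1. For $\sigma=0$, the full step reduces the residual of all systems exactly when $\lambda\ge mL\varphi/2$. For $\sigma>0$, the exact condition is $t_m<2\sigma/L$, and then the worst residual is $p(t_m)$.

2. With $\lambda_k=\mu\|F_k\|$ and no line search, the gradient tends to zero on all systems with a bounded $L$-Lipschitz Jacobian exactly when $\mu\ge mL/2$.

3. The direction $s_m$ descends for all $m$ and all systems exactly when $\sigma^2\ge2L\varphi$. Thus regularization can postpone the loss of descent but cannot prevent it. If $\sigma^2<2L\varphi$, the first $m$ at which descent can fail has the order of $1+N$, where
$$N=\frac{2(\sigma^2+\lambda)}{L\varphi}\cdot\frac{2\vartheta}{\sin2\vartheta},\qquad \vartheta=\arcsin\frac{\sigma}{\sqrt{2L\varphi}},\tag{7}$$
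and $2\vartheta/\sin2\vartheta$ means $1$ at $\vartheta=0$. As $\sigma^2/(2L\varphi)\uparrow1$, this first $m$ is asymptotic, uniformly in $\lambda$, to
$$\frac{2\pi(\sigma^2+\lambda)}{\sigma\sqrt{2L\varphi-\sigma^2}}.$$

4. For $\sigma=0$, the two-step direction always descends exactly when $L\varphi<(6+4\sqrt2)\lambda$. The three-step direction always descends when $L\varphi\le3\lambda$, and it can ascend when $L\varphi\ge6.12\lambda$.

Section 2 states the algorithm without line search. Section 3 treats the decrease of the residual and global convergence. Section 4 treats the descent property for general $m$. Section 5 gives the results for two and three steps, and shows that the safeguard of [1] cannot simply be deleted.

## 2. The $m$-step Levenberg–Marquardt algorithm without line search

The following algorithm always accepts the trial step.

**Algorithm 2.1.** The full-step $m$-step LM method.

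**Input:** $x_0\in\mathbf R^n$, an integer $m\ge1$ and $\mu>0$.

**Step 0.** Put $k=0$.

**Step 1.** Evaluate $F_k=F(x_k)$ and $J_k=J(x_k)$. Stop if $J_k^TF_k=0$.

**Step 2.** Compute $s_m$ from (2) and (3) with $x=x_k$ and $\lambda=\mu\|F_k\|$.

**Step 3.** Put $x_{k+1}=x_k+s_m$, increase $k$ by one, and return to Step 1.

**Remark 2.1.** An iteration needs one Jacobian, one factorization and $m$ residuals. For $m=3$ and $\|F_k\|<1$, its step is the trial step of [1].

## 3. Decrease of the residual and global convergence

Norms are Euclidean norms and the induced operator norms.

**Assumption 3.1.** $F$ is continuously differentiable, and for a constant $L>0$,

$$\|J(y)-J(x)\|\le L\|y-x\|\qquad\forall x,y\in\mathbf R^n.\tag{8}$$

**Definition 3.1.** Let $\varphi,L>0$ and $\sigma\ge0$ be given. A pair $(F,x)$, in any dimension, is *admissible* if $F$ satisfies Assumption 3.1, $\|F(x)\|=\varphi$, all singular values of $J=J(x)$ are at least $\sigma$, and $g=J^TF(x)\ne0$.

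For $\sigma>0$ the pair $(p,0)$ is admissible, and its iterates (2) are $y_j=t_j$. Put $p_j=p(t_j)$ and $c_j=L(t_j+t_{j-1})/2$. Then (6) gives

$$p_j=\frac{\lambda p_{j-1}}{\sigma^2+\lambda}+\frac L2(t_j^2-t_{j-1}^2)=p_{j-1}\frac{\lambda+c_j\sigma}{\lambda+\sigma^2}.\tag{9}$$

By induction, $p_j>0$ and $\{t_j\}$ is strictly increasing.

For an admissible pair we write

$$\varphi_j=\|F(y_j)\|,\qquad \delta_j=\|d_j\|,\qquad w_j=F(y_{j-1})+Jd_j,\qquad v_j=\|w_j\|/\lambda,$$

and we put $\ell_j=\delta_1+\dots+\delta_j$ and $V_j=v_1+\dots+v_j$. Equation (2) says that $J^Tw_j=-\lambda d_j$. Since $g\ne0$, we have $d_1\ne0$, so $\ell_j$ and $V_j$ are positive for $j\ge1$.

**Lemma 3.1.** *For an admissible pair and each $j\ge1$, there is $\tau_j\ge\sigma$ such that*

$$\delta_j=\tau_jv_j,\qquad v_j\le\frac{\varphi_{j-1}}{\tau_j^2+\lambda}.\tag{10}$$

*Moreover,*

$$\varphi_j\le\lambda v_j+\frac L2(\ell_j^2-\ell_{j-1}^2)\tag{11}$$

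*and*

$$\varphi_j\le\varphi-\Big(\frac1{V_j}-\frac L2\Big)\ell_j^2.\tag{12}$$

*Proof.* If $w_j=0$, then $d_j=0$ and we take $\tau_j=\sigma$. Otherwise let $\tau_j=\|J^Tw_j\|/\|w_j\|\ge\sigma$. Then $\delta_j=\tau_jv_j$, and

$$\varphi_{j-1}\|w_j\|\ge(w_j-Jd_j)^Tw_j=\|w_j\|^2+\lambda\delta_j^2=\|w_j\|\,v_j(\lambda+\tau_j^2).$$

This proves (10). Next, (8) gives

$$\|F(y_j)-w_j\|=\Big\|\int_0^1\big(J(y_{j-1}+\theta d_j)-J\big)d_j\,d\theta\Big\|\le L\Big(\ell_{j-1}+\frac{\delta_j}2\Big)\delta_j,$$

which proves (11).

By (10), $\lambda v_i\le\varphi_{i-1}-\tau_i^2v_i$. Inserting this in (11) and summing, we get

$$\varphi_j\le\varphi-\sum_{i\le j}\tau_i^2v_i+\frac L2\ell_j^2.$$

The Cauchy–Schwarz inequality gives $\ell_j^2=(\sum_{i\le j}\tau_iv_i)^2\le V_j\sum_{i\le j}\tau_i^2v_i$, and (12) follows. □

We first treat the case in which nothing is known about the singular values.

**Theorem 3.2.** *Let $\sigma=0$. Then $\|F(x+s_m)\|<\|F(x)\|$ for all admissible pairs if and only if $\lambda\ge mL\varphi/2$. In that case*

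$$\varphi_j\le\varphi-\frac{\|Jd_1\|^2}{2\varphi},\qquad j=1,\dots,m.\tag{13}$$

*Proof.* Let $\lambda\ge mL\varphi/2$. Fix $j\le m$, and assume inductively that $\varphi_i\le\varphi$ for $i<j$. From $F(y_{i-1})=w_i-Jd_i$ we obtain

$$\|w_i\|^2=\varphi_{i-1}^2-2\lambda\delta_i^2-\|Jd_i\|^2.$$

Hence, for $i\le j$,

$$\|w_i\|\le\varphi_{i-1}-\frac{2\lambda\delta_i^2+\|Jd_i\|^2}{2\varphi}.$$

We insert this in (11) and sum:

$$\varphi_j\le\varphi-\frac{\|Jd_1\|^2}{2\varphi}-\frac\lambda\varphi\sum_{i\le j}\delta_i^2+\frac L2\ell_j^2.$$

Since $\ell_j^2\le m\sum_{i\le j}\delta_i^2$, this proves (13). The decrease is strict, because

$$-F(x)^TJd_1=\|Jd_1\|^2+\lambda\delta_1^2>0\tag{14}$$

shows that $Jd_1\ne0$.

Conversely, let $\lambda<mL\varphi/2$, and use the polynomial (6) with a slope $\sigma'>0$. As $\sigma'\downarrow0$, we have $t_m/\sigma'\to m\varphi/\lambda>2/L$. So $t_m>2\sigma'/L$ for small $\sigma'$, and then $p(t_m)>\varphi$. □

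The next theorem is a majorant principle. Kantorovich's argument [9] compares step lengths. That comparison is false here when $\lambda>\sigma^2$, since $\delta_1$ can equal $\varphi/(2\sqrt\lambda)>t_1$. The residuals can nevertheless be compared, for every $\lambda$ and even when $p$ has no real root. The reason is (12): a path longer than that of $p$ must have produced a larger decrease.

**Theorem 3.3.** *Let $\sigma>0$ and $t_m\le2\sigma/L$. Then every admissible pair satisfies*

$$\|F(y_j)\|\le p(t_j)\quad\text{and}\quad V_j\le t_j/\sigma,\qquad j=1,\dots,m.\tag{15}$$

*In particular, for $\sigma>0$, the inequality $\|F(x+s_m)\|<\|F(x)\|$ holds for all admissible pairs if and only if $t_m<2\sigma/L$.*

*Proof.* Fix $j\le m$, and assume that $\varphi_i\le p_i$ for $i<j$. By (10) and (6),

$$V_j\le\sum_{i\le j}\frac{p_{i-1}}{\sigma^2+\lambda}=\frac{t_j}\sigma.$$

To prove $\varphi_j\le p_j$, we distinguish three cases.

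*Case 1: $\ell_j\ge t_j$.* Since $\sigma/t_j\ge L/2$, (12) gives

$$\varphi_j\le\varphi-\Big(\frac\sigma{t_j}-\frac L2\Big)t_j^2=p_j.$$

*Case 2: $\ell_j<t_j$ and $\ell_{j-1}\ge t_{j-1}$.* By (11), (10) and (9),

$$\varphi_j\le\frac{\lambda p_{j-1}}{\sigma^2+\lambda}+\frac L2(t_j^2-t_{j-1}^2)=p_j.$$

*Case 3: $\ell_j<t_j$ and $\ell_{j-1}<t_{j-1}$.* The last term of (11) is at most $c_j\delta_j$. So (10) gives

$$\varphi_j\le v_j(\lambda+c_j\tau_j)\le p_{j-1}\frac{\lambda+c_j\tau_j}{\lambda+\tau_j^2}.$$

The derivative of $(\lambda+c_j\tau)/(\lambda+\tau^2)$ with respect to $\tau$ has the sign of $\lambda(c_j-2\tau)-c_j\tau^2$. This is nonpositive for $\tau\ge\sigma$, because $c_j\le2\sigma$. We may therefore replace $\tau_j$ by $\sigma$, and (9) gives $\varphi_j\le p_j$.

This proves (15). For the last assertion, note that $p(t_m)<\varphi$ is equivalent to $t_m<2\sigma/L$, and that $(p,0)$ is admissible. □

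We now turn to Algorithm 2.1.

**Theorem 3.4.** *(a) Let Assumption 3.1 hold, let $J(x)$ be bounded on the set where $\|F(x)\|\le\|F_0\|$, and let $\mu\ge mL/2$. Then Algorithm 2.1 decreases $\|F_k\|$ at every iteration, and it either stops or satisfies*

$$\lim_{k\to\infty}\|J_k^TF_k\|=0.$$

*(b) If $0<\mu<mL/2$, there is a solvable scalar equation with a bounded $L$-Lipschitz derivative on which Algorithm 2.1 cycles between two nonstationary points.*

*Proof.* (a) By Theorem 3.2, $\|F_k\|$ decreases. If it tends to zero, the claim follows because $J_k$ is bounded. Otherwise, let $d_{1k}$ be the first step of iteration $k$. By (13), $J_kd_{1k}\to0$. By (14), $\mu\|d_{1k}\|^2\le\|J_kd_{1k}\|$, so $d_{1k}\to0$. Hence

$$J_k^TF_k=-J_k^TJ_kd_{1k}-\mu\|F_k\|d_{1k}\to0.$$

(b) Take $F(x)=1+Lx^2/2$, and let $T$ be the iteration map. It is continuous and odd. As $x\downarrow0$,

$$T(x)/x\to1-mL/\mu<-1.$$

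As $x\to\infty$, we have $y_j/x\to\eta_j$, where $\eta_0=1$ and $\eta_j=\eta_{j-1}-L\eta_{j-1}^2/(2L+\mu)$. All $\eta_j$ lie in $(0,1]$. So $T(\bar x)=-\bar x$ for some $\bar x>0$, and the points $\pm\bar x$ form a cycle on which $F'F\ne0$.

This cycle evaluates $F$ only in a bounded interval $[-b,b]$. To the right of $b$, continue $F$ with $F''=-L$ until $F'=-1$, and linearly from there on. Extend it as an even function. The new function has roots and a bounded $L$-Lipschitz derivative, and the cycle is unchanged. □

Theorem 3.3 also gives an iteration count for a parameter that does not involve $\sigma$.

**Theorem 3.5.** *Let Assumption 3.1 hold, let $\mu=mL$, and suppose that the singular values of all $J_k$ are at least $\sigma>0$. For $0<\varepsilon\le\sigma^2/(2L)$, Algorithm 2.1 reaches $\|F_k\|\le\varepsilon$ within*

$$\frac{2L\|F_0\|}{\sigma^2}+\log_{m+1}\log_2\frac{\sigma^2}{L\varepsilon}+C_m$$

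*iterations, where $C_m$ depends only on $m$.*

*Proof.* Rescale $x$ and $F$ so that $\sigma=L=1$. Consider one iteration, with old residual norm $\varphi$, new residual norm $\varphi^+$, and $\lambda=m\varphi$. Here $p(t)=\varphi-\frac12+\frac12(1-t)^2$. By induction, $t_j\le j\varphi/(1+m\varphi)<1$ for $j\le m$. Hence $\varphi^+\le p(t_m)$ by Theorem 3.3. We bound $p(t_m)$ in three ways.

First, $p\ge\varphi-\frac12$ gives $1-t_m\le(1+m/2)/(1+m\varphi)\le3/(2\varphi)$. So

$$\varphi^+\le\varphi-\frac12+\frac9{8\varphi^2}.$$

While $\varphi\ge3$, each decrease is at least $3/8$, so the terms $9/(8\varphi^2)$ have a bounded sum. The number of these iterations is therefore at most $2\|F_0\|$ plus an absolute constant.

Second, $p(t_m)\le p(t_1)\le\varphi-\varphi/(2+2m\varphi)$. So a number of further iterations that depends only on $m$ gives $2m\varphi\le\frac12$.

Third, (9) and $c_j\le t_m\le m\varphi$ give $2m\varphi^+\le(2m\varphi)^{m+1}$. This yields the doubly logarithmic term. □

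For comparison, the count proved in [13] for the LM method with $m=1$ and $\mu=L$ has the leading term $4L\|F_0\|/\sigma^2$. The constant 2 is obtained there for the method of [8], whose steps require a nonsmooth subproblem.

## 4. The descent property

We say that $s_m$ *descends* if $g^Ts_m<0$ and *ascends* if $g^Ts_m>0$. Put

$$r_j=F(y_j)-F(x)-Js_j,\qquad\text{so that}\qquad\|r_j\|\le\frac L2\|s_j\|^2.\tag{16}$$

The first two lemmas relate descent to the scalar sequence (6). The third describes that sequence.

**Lemma 4.1.** *The direction $s_m$ descends for all admissible pairs under each of the following conditions:*

*(a) $\sigma>0$ and $t_m<\sigma/L$;*

*(b) $\lambda\ge mL\varphi$;*

*(c) $\sigma^2\ge L\varphi$ and $t_m\le4\sigma/(3L)$.*

*Proof.* Suppose that $g^Ts_m\ge0$. Then $\|F(x)+Js_m\|^2\ge\varphi^2+\sigma^2\|s_m\|^2$, and (16) gives

$$\sqrt{\varphi^2+\sigma^2\|s_m\|^2}\le\varphi_m+\frac L2\|s_m\|^2.\tag{17}$$

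Under (a), we have $V_m<1/L$ by (15). Under (b), (13) and (10) give $v_j\le\varphi/\lambda$, with strict inequality for $j=1$ because $\tau_1>0$. So again $V_m<1/L$. In both cases, (12) and $\|s_m\|\le\ell_m$ show that the right side of (17) is less than $\varphi$. This is a contradiction.

Under (c), (15) gives $1/V_m\ge3L/4$, and (12) becomes

$$0\le\varphi_m\le\varphi-\frac L4\ell_m^2<\varphi.$$

Hence $s_m\ne0$ and $L\|s_m\|^2\le4\varphi$. The right side of (17) is at most $\varphi+L\|s_m\|^2/4$. After squaring, cancelling $\varphi^2$ and dividing by $\|s_m\|^2$, we get

$$\sigma^2\le\frac{L\varphi}2+\frac{L^2\|s_m\|^2}{16}\le\frac34L\varphi,$$

which contradicts (c). □

On the real polynomial $p$, the direction $s_m=t_m$ always descends. To obtain ascent, we rotate the constant term of $p$ in the complex plane. The proof uses Carathéodory's classical coefficient bound for functions with nonnegative real part.

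**Lemma 4.2.** *Let $\sigma^2\ge L\varphi$ and $t_m\ge2^m\sigma/L$. Then there is $u\in\mathbf C$ with $|u|=1$ such that $s_m$ ascends at $x=0$ for*

$$F_u(z)=\varphi u-\sigma z+\frac L2z^2,\qquad z\in\mathbf C=\mathbf R^2.$$

*The pair $(F_u,0)$ is admissible.*

*Proof.* The Jacobian of $F_u$ is multiplication by $-\sigma+Lz$, so the pair is admissible for $|u|=1$. Iteration (2) reads

$$y_j=y_{j-1}+\frac{\sigma F_u(y_{j-1})}{\sigma^2+\lambda}.$$

It follows that $y_m=uQ(u)$, where $Q(u)=\sum_kq_ku^k$ is a real polynomial of degree at most $2^{m-1}-1$. It satisfies

$$Q(1)=t_m,\qquad q_0=\frac\varphi\sigma\Big(1-\frac{\lambda^m}{(\sigma^2+\lambda)^m}\Big)\in\Big(0,\frac\varphi\sigma\Big).$$

For $|u|=1$ we have $g=-\sigma\varphi u$, and hence $g^Ts_m=-\sigma\varphi\operatorname{Re}Q(u)$.

Suppose that $\operatorname{Re}Q\ge0$ on the unit circle. Then, for $k\ge1$,

$$|q_k|=\Big|\frac1\pi\int_0^{2\pi}e^{-ik\alpha}\operatorname{Re}Q(e^{i\alpha})\,d\alpha\Big|\le2q_0.$$

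Therefore $t_m\le(2^m-1)q_0<2^m\varphi/\sigma\le2^m\sigma/L$, contrary to the hypothesis. □

For $0<\sigma^2<2L\varphi$, with $\vartheta$ and $N$ as in (7), put

$$a=\frac{\sigma^2}{\sigma^2+\lambda},\qquad\gamma=\cot\vartheta=\frac{\sqrt{2L\varphi-\sigma^2}}{\sigma},\qquad\beta=a\gamma.$$

Then $N=4\vartheta/\beta$. The condition $\gamma\le1$ is equivalent to $\sigma^2\ge L\varphi$. The variables $z_j=Lt_j/\sigma-1$ satisfy

$$z_0=-1,\qquad z_{j+1}=z_j+\frac a2(z_j^2+\gamma^2).\tag{18}$$

Up to an affine change of variable, this is the quadratic iteration just outside the cusp of the Mandelbrot set. It is known that $\pi$ appears in its escape time [5]. We need bounds that are uniform in $a$, so we derive them.

**Lemma 4.3.** *The sequence (18) has the following properties.*

*(a) If $m<\vartheta/\beta$, then $z_m<0$.*

*(b) If $\gamma\le1$ and $m\le(2\pi-14\sqrt\gamma)/\beta$, then $z_m\le1/3$.*

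*(c) If $\gamma\le1$ and $m\ge(\pi+2\vartheta)/\beta+19/\sqrt\beta$, then $z_m>2^m$.*

*Proof.* Let $\omega_j=\arctan(z_j/\gamma)$, so that $\omega_0=-\vartheta$. By (18),

$$\gamma^2+z_jz_{j+1}=(z_j^2+\gamma^2)(1+az_j/2)>0.$$

The subtraction formula for the arctangent gives

$$\omega_{j+1}-\omega_j=\arctan\frac\beta{2+az_j}.\tag{19}$$

Since $az_j>-1$, each increment is at most $\beta$. This proves (a).

(b) Suppose that $z_m>1/3$, so that $\omega_m>\pi/2-3\gamma$. Let $i$ be the first index with $z_i\ge-\sqrt\gamma$. The increments are at most $\gamma$, and $\omega_0\le-\pi/2+\gamma$. Hence $\omega_i\le-\pi/2+\sqrt\gamma+\gamma$, and so $\omega_m-\omega_i>\pi-5\sqrt\gamma$. From index $i$ on, each increment (19) is at most $\beta/(2-\sqrt\gamma)$. Therefore

$$m\beta>(2-\sqrt\gamma)(\pi-5\sqrt\gamma)\ge2\pi-14\sqrt\gamma,$$

which contradicts the hypothesis.

(c) Here $\beta<1$. Let $n_1$ be the number of indices with $az_j\le\sqrt\beta$. Each of them increases $\omega$ by at least $\arctan(\beta/(2+\sqrt\beta))$, and the total increase is less than $\pi/2+\vartheta$. Using $1/\arctan t\le1/t+t$ for $t>0$, we get

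$$n_1\le\frac{\pi+2\vartheta}\beta+\frac\pi{\sqrt\beta}+\frac\pi2.$$

For $j\ge n_1$, the numbers $\zeta_j=az_j/2$ satisfy $\zeta_j>\sqrt\beta/2$ and $\zeta_{j+1}\ge\zeta_j+\zeta_j^2$. While $\zeta_j\le1$, each step lowers $1/\zeta_j$ by at least $1/2$. There are fewer than $4/\sqrt\beta$ such steps, and one further step gives a value above 2. So $\zeta_{n_2}>2$ for an index $n_2$ with

$$1\le n_2\le\frac{\pi+2\vartheta}\beta+\frac{10}{\sqrt\beta}\le\frac{17}\beta.$$

Put $i=m-n_2$. Then $i\ge9/\sqrt\beta\ge2\sqrt{n_2}\ge1+\log_2n_2$. Hence $2^i\ge\max\{2n_2,2i\}\ge m$. Since $\zeta_{j+1}\ge\zeta_j^2$, we conclude that $z_m\ge\zeta_m>2^{2^i}\ge2^m$. □

**Theorem 4.4.** *Let $\varphi,L,\lambda>0$ and $\sigma\ge0$.*

*(a) If $\sigma^2\ge2L\varphi$, then $s_m$ descends for every $m$ and every admissible pair.*

*(b) If $\sigma^2<2L\varphi$ and $m<N/4$, then $s_m$ descends for every admissible pair. For $\sigma=0$, it is enough that $m\le N/2$.*

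*(c) If $\sigma^2<2L\varphi$ and*
$$m\ge\frac{3\pi}4(N+2)+14\sqrt{N+2},$$
*then $s_m$ ascends for an admissible pair in which $F$ is a quadratic map of $\mathbf R^2$.*

*(d) Let $L\varphi\le\sigma^2<2L\varphi$, and put*
$$\nu=\frac{\sigma^2+\lambda}{\sigma\sqrt{2L\varphi-\sigma^2}}.$$
*If $m\le(2\pi-14\sqrt\gamma)\nu$, then $s_m$ descends for every admissible pair. If $m\ge(2\pi+19\sqrt\gamma)\nu$, then $s_m$ ascends for a pair as in (c).*

*Proof.* (a) The smaller root $t_*$ of $p$ satisfies $0<t_*\le\sigma/L$. If $t_{j-1}<t_*$, then

$$t_j<t_{j-1}+\frac{p(t_{j-1})}\sigma=\frac{\varphi+Lt_{j-1}^2/2}\sigma<t_*.$$

So $t_m<\sigma/L$ for all $m$, and Lemma 4.1(a) applies.

(b) For $\sigma>0$, combine Lemma 4.3(a) with Lemma 4.1(a). For $\sigma=0$ we have $N=2\lambda/(L\varphi)$, and Lemma 4.1(b) applies.

(c) If $\sigma^2\ge L\varphi$, then Lemma 4.3(c) and Lemma 4.2 give ascent whenever

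$$m\ge\frac{\pi+2\vartheta}\beta+\frac{19}{\sqrt\beta}.\tag{20}$$

Here $\vartheta\ge\pi/4$, so the right side of (20) is at most $\frac32N+11\sqrt N$.

If $\sigma^2<L\varphi$, we use (20) with $\sqrt{L\varphi}$ in place of $\sigma$. The resulting pair is also admissible for $\sigma$. The new values are $\vartheta=\pi/4$ and $1/\beta=1+\lambda/(L\varphi)$, and the latter is at most $(N+2)/2$ for the original $N$. This proves (c).

(d) We have $\nu=1/\beta$. The first assertion follows from Lemma 4.3(b) and Lemma 4.1(c). The second follows from (20), because $\vartheta<\pi/2$ and $\beta<\gamma$. □

**Remark 4.1.** For $\sigma=0$, descent is guaranteed when $\lambda\ge mL\varphi$. For any fixed $c<2/(3\pi)$ and all large $m$, it can fail whenever $\lambda\le c\,mL\varphi$. So the regularization must grow linearly with $m$ even if only a descent direction is required.

## 5. Two and three steps

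For small $m$, a direct calculation gives better constants. Rescaling $F$ by $1/\varphi$ and $x$ by $\sqrt\lambda/\varphi$, we may assume that $\varphi=\lambda=1$. The Lipschitz constant then becomes $h=L\varphi/\lambda$, and $\sigma^2$ becomes $\sigma^2/\lambda$. Put

$$M=J^TJ+I,\qquad e=-Jd_1,\qquad E=\|e\|,\qquad\delta=\|d_1\|.$$

By (2) and (16), for $m\ge2$,

$$Ms_m=Md_1+s_{m-1}-J^Tr_{m-1}.\tag{21}$$

Since $g=-Md_1$, multiplication by $d_1^T$ gives

$$-g^Ts_m=E^2+\delta^2+d_1^Ts_{m-1}+e^Tr_{m-1}.\tag{22}$$

**Theorem 5.1.** *Let $\tilde\sigma^2=\max\{\sigma^2,\sqrt2\,\lambda\}$. The direction $s_2$ descends for all admissible pairs if and only if*

$$L\varphi<\frac{2(\tilde\sigma^2+\lambda)(\tilde\sigma^2+2\lambda)}{\tilde\sigma^2}.$$

*For $\sigma=0$, this condition is $L\varphi<(6+4\sqrt2)\lambda$.*

*Proof.* We use the normalization above. By (14), $E^2+\delta^2\le E$. Hence $0<E<1$ and $\delta^2\le E(1-E)$. From (22) and (16),

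$$\frac{-g^Ts_2}{E\delta^2}\ge\frac E{\delta^2}+\frac2E-\frac h2\ge\frac1{1-E}+\frac2E-\frac h2.\tag{23}$$

The function $1/(1-E)+2/E$ is convex and has its minimum at $E=\sqrt2/(1+\sqrt2)$. Also,

$$E=\|JM^{-1}J^TF(x)\|\ge\frac{\sigma^2}{1+\sigma^2}.$$

So the right side of (23) is at least its value at $E=\tilde\sigma^2/(1+\tilde\sigma^2)$, which is

$$\frac{(\tilde\sigma^2+1)(\tilde\sigma^2+2)}{\tilde\sigma^2}-\frac h2.$$

All these inequalities are equalities for the scalar function $F(z)=1-\tilde\sigma z-hz^2/2$ at $z=0$. □

**Theorem 5.2.** *Let $\sigma=0$. If $L\varphi\le3\lambda$, then $s_3$ descends for all admissible pairs. If $L\varphi>\sqrt{112/3}\,\lambda=6.110\ldots\lambda$, then $s_3$ ascends for some admissible pair.*

*Proof.* Let $h\le3$. By (21), $s_2=(I+M^{-1})d_1+\xi$, where $\xi=-M^{-1}J^Tr_1$. The squared singular values of $M^{-1}J^T$ are $b(1-b)$, where $b\in(0,1]$ runs through the eigenvalues of $M^{-1}$. Hence

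$$\delta\le\frac12,\qquad\|\xi\|\le\frac34\delta^2\le\frac38\delta\le\frac3{16}.$$

The inequality of arithmetic and geometric means, applied to $5b/2$, $9(1-b)/2$, $1+b$ and $1+b$, gives

$$\|(I+M^{-1})d_1\|^2\le\max_{0\le b\le1}b(1-b)(1+b)^2\le\frac4{45}\Big(\frac{13}8\Big)^4<\Big(\frac{13}{16}\Big)^2.$$

Thus $\|s_2\|\le1$, and

$$E^2+e^Tr_2\ge-\frac14\|r_2\|^2\ge-\frac9{16}\|s_2\|^4\ge-\frac9{16}\|s_2\|^2.$$

Moreover, $\|s_2-\frac89d_1\|\le(\frac19+1+\frac38)\delta<\frac32\delta$. So (22) gives

$$-g^Ts_3\ge\delta^2+d_1^Ts_2-\frac9{16}\|s_2\|^2=\frac{13}9\delta^2-\frac9{16}\Big\|s_2-\frac89d_1\Big\|^2\ge\Big(\frac{13}9-\frac{81}{64}\Big)\delta^2>0.$$

For the second assertion, take $F(z)=1-z+ihz^2/2$ on $\mathbf C$ and $x=0$. Then $g=-1$, $s_1=\frac12$, $s_2=\frac34+\frac{ih}{16}$, and

$$s_3=\frac78-\frac{3h^2}{128}+i\,\frac{h(176-h^2)}{1024}.\tag{24}$$

Therefore $g^Ts_3=-\operatorname{Re}s_3>0$ when $h^2>112/3$. □

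With $\lambda_k=\mu\|F_k\|$, the three-step direction therefore always descends if $\mu\ge L/3$, and no line search is needed if $\mu\ge3L/2$. The parameter (5) behaves differently, because it never exceeds $\mu\exp(1/\mathrm e)$. For any $\mu$ and $L$, Theorem 5.2 then gives ascent on some system with a large residual.

The last result shows that nonmonotonicity does not replace the safeguard of [1].

**Proposition 5.3.** *Let $\mu>0$, and let $\lambda_k$ be given by (5). There are a quadratic system in $\mathbf R^2$ with two simple roots, a nonempty open set of starting points, and a number $\bar\epsilon>0$ with the following property. Suppose that $x_0$ lies in this set, that $x_{k+1}=x_k+\alpha_ks_3(x_k)$ with $\alpha_k\in[0,1]$, and that (4) holds with $\epsilon_k\ge0$ and $\sum_k\epsilon_k\le\bar\epsilon$. Then $\{x_k\}$ converges to a nonstationary point.*

*Proof.* By scaling $z$, we may assume that $\mu=1$. Take the function used for (24), with $h^2=176$. Its discriminant is nonzero. At $z=0$ we have $\lambda=1$ and $s_3=-13/4$.

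Put $G(z,\alpha)=|F(z+\alpha s_3(z))|^2$. Then

$$G(0,\alpha)=(1+13\alpha/4)^2+44(13\alpha/4)^4,$$

so $\partial_\alpha G(0,\alpha)\ge13/2$ on $[0,1]$. The rule (5) is continuous in the residual. Hence there is $\rho>0$ such that, for $|z|\le2\rho$ and $\alpha\in[0,1]$,

$$\partial_\alpha G\ge6,\qquad|F(z)|^2\le2,\qquad|s_3(z)|\le4,\qquad J(z)^TF(z)\ne0.$$

If $|x_k|\le2\rho$, then (4) forces $6\alpha_k\le2\epsilon_k$, and so $|x_{k+1}-x_k|\le4\epsilon_k/3$. Take $|x_0|<\rho$ and $\bar\epsilon=3\rho/4$. Then the sequence stays in the disc $|z|\le2\rho$ and converges there. □

## Conclusions

For systems with a Lipschitz Jacobian, we determined exactly when the multi-step LM step is guaranteed to reduce the residual. For bounded Jacobians, this gives the exact threshold $\mu\ge mL/2$ for convergence of the gradient to zero without a line search. Descent for every number of steps is equivalent to the Kantorovich condition $\sigma^2\ge2L\varphi$, independently of the regularization. When that condition fails, descent can be lost after a number of steps of order $1+N$, and we found the leading constant near the boundary.

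Two constants for $\sigma=0$ are not determined here. The threshold of $L\varphi/\lambda$ for three-step descent lies between $3$ and $6.12$. For large $m$, the threshold of $mL\varphi/\lambda$ lies between $1$ and $3\pi/2+o(1)$. It would also be of interest to extend Theorems 3.3 and 4.4(a) from nonsingular Jacobians to the local error bound of [10].

## References

[1] K. Amini and F. Rostami, *Three-steps modified Levenberg–Marquardt method with a new line search for systems of nonlinear equations.* J. Comput. Appl. Math., doi:10.1016/j.cam.2015.12.013.

[2] N. Doikov, E. M. Chayti and M. Jaggi, *Second-order optimization with lazy Hessians.* Proc. 40th International Conference on Machine Learning, 2023.

[3] J. Fan, *The modified Levenberg–Marquardt method for nonlinear equations with cubic convergence.* Math. Comp. **81** (2012), 447–466.

[4] J. Fan, J. Huang and J. Pan, *An adaptive multi-step Levenberg–Marquardt method.* J. Sci. Comput. **78** (2019), 531–548.

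[5] A. Klebanoff, *π in the Mandelbrot set.* Fractals **9** (2001), 393–402.

[6] C. Liu, L. Luo and J. C. S. Lui, *An enhanced Levenberg–Marquardt method via Gram reduction.* arXiv:2412.08561.

[7] N. Marumo, T. Okuno and A. Takeda, *Majorization-minimization-based Levenberg–Marquardt method for constrained nonlinear least squares.* Comput. Optim. Appl. **84** (2023), 833–874.

[8] Yu. Nesterov, *Modified Gauss–Newton scheme with worst case guarantees for global performance.* Optim. Methods Softw. **22** (2007), 469–483.

[9] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables.* Academic Press, New York, 1970.

[10] N. Yamashita and M. Fukushima, *On the rate of convergence of the Levenberg–Marquardt method.* Computing **15** (Suppl.) (2001), 237–249.

[11] X. Yang, *A higher-order Levenberg–Marquardt method for nonlinear equations.* Appl. Math. Comput. **219** (2013), 10682–10694.

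[12] J. Yin, J. Jian and G. Ma, *A modified inexact Levenberg–Marquardt method with the descent property for solving nonlinear equations.* Comput. Optim. Appl. **87** (2024), 289–322.

[13] N. Yudin and A. Gasnikov, *Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems.* arXiv:2612.00355.

[14] W. Zhou, *On the convergence of the modified Levenberg–Marquardt method with a nonmonotone second order Armijo type line search.* J. Comput. Appl. Math. **239** (2013), 152–161.
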